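\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}

\title{The best single kernel for breakpoint detection and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the choice of the kernel in kernel change-point detection (KCP) for $T$ independent observations. A catalogue of possible changes is summarized by the value $\gamma$ of a convex program. With the maximizing kernel, segments of length of order $(\log T)/\gamma$ are recovered. A matching converse is proved on a finite alphabet, for suitably connected catalogues containing the two-point laws and for polynomially large $T$. Below that length, one series defeats all kernels and all penalties at once, even those chosen after seeing the data. For Gaussian laws in fixed dimension $d$, with anisotropy $R$ and range of scales $S\gtrsim R^2$, the exact order of $1/\gamma$ is $R^{\min(d-1,4)}\log S$, divided by $\log R$ when $d=5$. An average of Gaussian kernels attains it. In the worst case over long enough series of rounded bivariate Gaussian data, KCP therefore needs segments of length at least of order $R\log T/\log S$, whatever its kernel. An online rule that selects a kernel in each window needs only order $\log T$.
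\end{abstract}

\noindent\textbf{MSC:} 62G10, 62L10.\quad
\textbf{Keywords:} Breakpoint detection, Kernel selection, Time series, Lower bounds.

\section{Introduction}

An anomaly detector compares each observation with a reference behavior. When this behavior changes over time, the series must first be cut into homogeneous segments. The detector of Kr\"onert, Hattab and Celisse \cite{bkad} does so with KCP \cite{hc,ach}, which applies least squares segmentation in the feature space of a kernel. Their false discovery guarantee assumes that the segmentation is correct after a known delay.

This places much weight on the kernel. It is reported in \cite{bkad} that a bandwidth suited to segments of low variance can fail on segments of high variance, and that adding two kernels helps. How to choose a kernel for arbitrary kinds of breakpoints is left there as an open question. The difficulty is specific to segmentation: one kernel and one penalty have to serve all the breakpoints of the series.

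The existing theory of KCP gives sufficient conditions for a given kernel. An oracle inequality is proved in \cite{ach}. Garreau and Arlot \cite{ga} prove consistency when the smallest jump in feature space is large compared with the bound on the kernel. This makes their ratio a natural criterion, but does not show that a kernel with a poor ratio fails. For a single two-sample problem, kernels can be optimized \cite{gretton}, maximized over \cite{sfgls} or aggregated \cite{mmdagg}. Learned and aggregated kernels have also been proposed for breakpoints \cite{klcpd,kap}. On the negative side, standard kernels lose power in high dimension \cite{ramdas}. Limitations of all kernels are known in classification \cite{bes,ls}, but no such result seems to be available for KCP.

This paper identifies what the best kernel can achieve. The answer justifies adding kernels, as done in \cite{bkad}. It also shows that the best kernel can be poor, already in dimension two. The remedy is to let the kernel change along the series.

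\medskip
\noindent\textbf{The contributions are the following:}
\begin{itemize}
\item A lower bound is proved for KCP on a finite alphabet, simultaneously over all kernels, numbers of segments and minimal segment lengths (Theorem~\ref{thm:lower}). It requires a connected catalogue, a noise condition and a long series. It is sharp up to a constant when the catalogue contains the two-point laws.
\item The best worst-case ratio of jump to kernel bound is computed, up to constants depending on the dimension, for Gaussian changes of mean and covariance (Theorem~\ref{thm:gauss}). Varying scales cost a logarithm, and varying shapes cost a power.
\item Two data-driven rules are analyzed, for classes of kernels of finite dimension $p$. The first matches the guarantee of the best single kernel of the class, up to $p$ errors (Theorem~\ref{thm:global}). The second is online and competes with the best kernel of the class for each breakpoint, when breakpoints are sufficiently spaced (Theorem~\ref{thm:local}).
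\end{itemize}

Section~\ref{sec:model} introduces the model and the rules. Section~\ref{sec:theory} states the general results, and Section~\ref{sec:gauss} applies them to Gaussian series. Proofs are in Appendix~\ref{app}.

\section{Breakpoint detection based on kernel selection}\label{sec:model}

\subsection{Modeling of the problem}

The observations $X_1,\dots,X_T$ are independent, with values in $\cX$. There are $D$ breakpoints, $0=\tau_0<\tau_1<\dots<\tau_D<\tau_{D+1}=T$, and $X_t$ has law $P_i$ on the segment $(\tau_{i-1},\tau_i]$. In the model of \cite{bkad}, $P_i$ is the mixture of the reference and anomaly distributions of the segment.

A kernel is a function $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where the feature map $\phi$ is measurable with values in a separable Hilbert space. Let $\cK_1$ be the set of kernels with $K(x,x)\le1$ for all $x$. Write $P\phi=\int\phi\,dP$. The jump between two laws is their maximum mean discrepancy
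\[
\Delta_K(P,Q)=\|P\phi-Q\phi\|.
\]
Its square is linear in $K$.

Estimated breakpoints are called \emph{cuts}. The cost of a segmentation is the sum, over its segments $I$, of
\[
\mathcal C(I)=\min_\mu\sum_{t\in I}\|\phi(X_t)-\mu\|^2 .
\]
KCP minimizes the cost plus a penalty that depends on the number of cuts. However the penalty is calibrated, the output has minimal cost among the segmentations with the same number of cuts.

\begin{definition}[Catalogue of breakpoints]
A catalogue $\cB$ is a set of unordered pairs of distinct laws, and $\cP$ is the set of laws that occur in it. The class $\cS(\cB,L,T)$ consists of the series of length $T$ whose segments have length at least $L$ and satisfy $\{P_i,P_{i+1}\}\in\cB$. The separation of the catalogue is
\begin{equation}\label{eq:gamma}
\gamma(\cB)=\sup_{K\in\cK_1}\ \inf_{\{P,Q\}\in\cB}\Delta_K^2(P,Q).
\end{equation}
\end{definition}

Throughout, $c,C$ are positive absolute constants and $c_d,C_d$ depend only on $d$. Their values may change between occurrences. The confidence parameter $\delta$ lies in $(0,1)$, and
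\[
\lambda=8\log(2T^2/\delta).
\]

\subsection{High level description of the selection rules}\label{sec:rules}

A \emph{window} is an interval $(a,a+2w]$ of times. It is \emph{homogeneous} if it lies inside one segment. Its statistic is
\[
Z_K(a,w)=\frac1w\Big\|\sum_{i=1}^w\big(\phi(X_{a+i})-\phi(X_{a+w+i})\big)\Big\|^2 .
\]

\begin{definition}[Dimension of a class]
A class $\cK\subset\cK_1$ has dimension $p\in\{1,2,\dots\}$ if the following holds for every $t\ge2$ and every set of at most $t$ points. There are at most $t^p$ kernels of $\cK$ such that each $K\in\cK$ is within $1/t$ of one of them on all pairs of these points.
\end{definition}

On an alphabet of $n$ points, the whole of $\cK_1$ has dimension $n(n+1)$, by discretizing each entry. The Gaussian kernels $\exp\{-(x-y)^\top M(x-y)\}$ on $\RR^d$, with $M\succeq0$, have dimension $3d(d+1)/2$. Indeed, comparing their values with the levels $j/t$ amounts to fewer than $t^3$ linear inequalities in the $d(d+1)/2$ entries of $M$. Suprema over $\cK$ are assumed measurable, as they are in these examples.

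Three rules are considered.
\begin{enumerate}
\item \textbf{Known catalogue.} KCP is run with a kernel that solves \eqref{eq:gamma}. For finite $\cX$ and $\cB$ this is a semidefinite program.
\item \textbf{Global selection.} A half-width $w$ is fixed. For each $K\in\cK$, a largest family of disjoint windows with $Z_K(a,w)>\lambda+2$ is formed. A kernel with the largest family is selected, and its windows are reported.
\item \textbf{Local selection.} Let $z_t=2+8\log(2t^{p+3}/\delta)$. An alarm is raised at time $t$ if $\sup_{K\in\cK}Z_K(t-2w,w)>z_t$ for some window that uses only observations made after the previous alarm.
\end{enumerate}
Reporting disjoint significant intervals follows \cite{nsp}, and the supremum over kernels is the statistic of \cite{sfgls}.

\section{Theoretical results}\label{sec:theory}

\subsection{The best single kernel}

The first result is a sufficient condition of the type given in \cite{ga}, with constants that do not depend on $D$. Its proof adapts the exchange arguments used for scalar data in \cite{wyr}.

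\begin{theorem}[Sufficient length]\label{thm:upper}
Let $K\in\cK_1$ satisfy $\Delta_K^2(P_i,P_{i+1})\ge\gamma_0$ for all $i$. Suppose that all segments have length at least $L\ge2^{18}\lambda/\gamma_0$. With probability at least $1-\delta$, KCP with penalty $32\lambda$ per cut returns exactly $D$ cuts, and
\[
|\hat\tau_i-\tau_i|\le 256\lambda/\Delta_K^2(P_i,P_{i+1}),\qquad i=1,\dots,D .
\]
\end{theorem}

A converse has to cover every way of choosing the kernel and the penalty. The next definition does so by placing the quantifiers inside the probability.

\begin{definition}[Defeating KCP]
A breakpoint is \emph{missed} if no cut lies at distance less than $L/2$ from it. A series in $\cS(\cB,L,T)$ with $D\ge1$ \emph{defeats KCP} if the following event has probability at least $1-1/T$. For every kernel with a nonconstant feature map, every imposed minimal segment length $\ell\in\{1,\dots,L\}$ and every number of cuts, each segmentation of minimal cost either has at least $10D$ cuts or misses at least $90\%$ of the breakpoints.
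\end{definition}

Let $\cX$ have $n\ge2$ points. Two hypotheses are made on the catalogue.
\begin{description}
\item[(Connection)] Any two laws of $\cP$ are joined by a path of at most $n$ pairs of $\cB$.
\item[(Noise)] There are $v>0$ and a set $\cP_0\subset\cP$ of at most $n^2$ laws such that $\max_{P\in\cP_0}\operatorname{Var}_P(f)\ge v(\max f-\min f)^2$ for all $f:\cX\to\RR$.
\end{description}

\begin{theorem}[Necessary length]\label{thm:lower}
Assume (Connection) and (Noise). There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:cond}
v\log T\ \ge\ C\big\{L\gamma(\cB)+\log(nL)\big\},
\end{equation}
then some series in $\cS(\cB,L,T)$ defeats KCP.
\end{theorem}

If $\cP$ contains the uniform laws on all two-point sets, (Noise) holds with $v=1/4$. The two theorems then match.

\begin{corollary}\label{cor:sharp}
Assume (Connection), that $\cP$ contains these two-point laws, and that $\gamma=\gamma(\cB)>0$. Let $T\ge(n+1/\gamma)^C$. If $L\ge C(\log T)/\gamma$, the first rule satisfies the conclusion of Theorem~\ref{thm:upper} with $\delta=1/T$ on every series of $\cS(\cB,L,T)$. If $L\le c(\log T)/\gamma$, some series of this class defeats KCP.
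\end{corollary}

The separation can also be described without kernels. The argument is the $\pi/2$ rounding of \cite{nesterov}, and parallels the relation between margin and discrepancy in \cite{ls}.

\begin{proposition}\label{prop:dual}
Let $\cX$ be finite, and let $\Lambda$ range over the finitely supported probabilities on $\cB$. The supremum in \eqref{eq:gamma} is attained, and
\[
\gamma(\cB)=\inf_\Lambda\max_{K\in\cK_1}\int\Delta_K^2\,d\Lambda,\qquad
\frac2\pi\,\gamma(\cB)\le\inf_\Lambda\ \max_{f:\cX\to\{\pm1\}}\int(Pf-Qf)^2\,d\Lambda\le\gamma(\cB).
\]
\end{proposition}

Thus $\gamma$ is small exactly when some mixture of the possible changes is poorly seen, on average, by every binary feature.

\subsection{Selection from the data}

The next two results need no knowledge of the catalogue and hold on any space $\cX$.

\begin{theorem}[Global selection]\label{thm:global}
Let $\cK$ have dimension $p$. Let $D_K$ be the number of breakpoints whose two adjacent segments have length at least $2w$ and for which $\Delta_K^2(P_i,P_{i+1})\ge6(\lambda+2)/w$. With probability at least $1-2\delta$, fewer than $p$ reported windows are homogeneous, and more than $\max_{K\in\cK}D_K-p$ of them contain a breakpoint.
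\end{theorem}

On a finite alphabet, take $\cK=\cK_1$ and $w=\lfloor L/2\rfloor$. If $L\ge C\lambda/\gamma(\cB)$, all but at most $n(n+1)$ breakpoints are found, however large $D$ is. The size of the class affects the number of errors, but not the required length.

\begin{theorem}[Local selection]\label{thm:local}
Let $\cK$ have dimension $p$; the series may be infinite. Put
\[
w_i=\Big\lceil\frac{7z_{2\tau_i}}{\sup_{K\in\cK}\Delta_K^2(P_i,P_{i+1})}\Big\rceil,\qquad w_0=w_{D+1}=0,
\]
and assume that the $w_i$ are finite and that $\tau_i-\tau_{i-1}\ge w_{i-1}+w_i$ for every segment. With probability at least $1-2\delta$, there is exactly one alarm in each interval $(\tau_i,\tau_i+w_i]$ and no other alarm.
\end{theorem}

By linearity, the supremum is unchanged if mixtures of kernels of $\cK$ are added. The Gaussian class therefore competes with averages of Gaussian kernels and with Mat\'ern kernels, for all bandwidth matrices. With this class the rule is affine invariant. Its alarms are never revised, and $w_i$ is an explicit counterpart of the delay assumed in \cite{bkad}, although the breakpoint is located only within $w_i$.

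\subsection{Discussion of the hypotheses}

Some restriction such as a finite alphabet is needed in Theorem~\ref{thm:lower}. If all observations are distinct, a kernel built after seeing them can encode any segmentation: give it the value one inside the desired segments and zero elsewhere. A finite alphabet corresponds to measurements of finite range and precision.

(Noise) says that any feature which varies on $\cX$ also fluctuates inside some admissible segment. It is the formal version of the conflict observed in \cite{bkad}: the features needed for one breakpoint create false cuts elsewhere.

Theorem~\ref{thm:lower} is a worst-case statement about KCP. It does not cover methods that keep one kernel but recalibrate their threshold in each window. Theorems~\ref{thm:global} and~\ref{thm:local} are statistical guarantees, and no efficient algorithm is claimed for maximizing over a large class.

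\section{Evaluation on Gaussian scenarios}\label{sec:gauss}

Several scenarios of \cite{bkad} involve Gaussian changes of mean, variance or covariance. The following catalogue contains changes of all three kinds. It uses a small constant $\eta>0$, depending only on $d$, which is fixed in the proofs.

\begin{definition}[Gaussian catalogue]
A Gaussian law on $\RR^d$ is \emph{admissible} if it gives mass at least $1-\eta$ to $[-1,1]^d$ and its smallest and largest principal standard deviations satisfy $\sigma_-\ge1/S$ and $\sigma_+/\sigma_-\le R$. The catalogue $\cG$ consists of the pairs of admissible laws at total variation distance at least $1/4$. The rounded catalogue $\bar\cG$ is its image when each observation is replaced by the nearest point of $[-1,1]^d\cap N^{-1}\mathbb Z^d$, where $N=\lceil S/\eta\rceil$.
\end{definition}

Every change in $\cG$ is large, and the rounding step is a small fraction of every standard deviation. With $J=\lceil\log_2S\rceil$, define
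\[
K_{\rm sum}(x,y)=\frac1{J+1}\sum_{j=0}^Je^{-4^j|x-y|^2/2},\qquad
\kappa_d(R)=\begin{cases}R^{d-1},&d\le4,\\ R^4/\log(2R),&d=5,\\ R^4,&d\ge6.\end{cases}
\]

\begin{theorem}[Separation of the Gaussian catalogue]\label{thm:gauss}
Let $R\ge2$ and $S\ge C_dR^2$. Then
\[
\frac{c_d}{\kappa_d(R)\log S}\ \le\ \inf_{\{P,Q\}\in\cG}\Delta^2_{K_{\rm sum}}(P,Q)\ \le\ \gamma(\cG)\ \le\ \frac{C_d}{\kappa_d(R)\log S}.
\]
The upper bound also holds for $\bar\cG$, and so does the lower bound when $d\le4$.
\end{theorem}

For the criterion \eqref{eq:gamma}, no anisotropic, nonstationary or learned kernel improves on the plain average by more than a constant. In dimension $d\ge2$, the hard changes double the thickness of a thin Gaussian slab. A bounded feature map cannot respond strongly to such slabs in all positions and directions.

\begin{corollary}\label{cor:gauss}
Let $R\ge2$ and $S\ge C_dR^2$, and consider the class $\cS(\bar\cG,L,T)$.
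\begin{enumerate}
\item If $\log T\ge C_d\log^3S$ and $L\le c_d\,\kappa_d(R)\log T/\log S$, some series of the class defeats KCP.
\item If $d\le4$ and $L\ge C_d\,\kappa_d(R)\,\lambda\log S$, KCP with $K_{\rm sum}$ satisfies the conclusion of Theorem~\ref{thm:upper}.
\item If $L\ge C_d\lambda$, local selection among all Gaussian kernels satisfies the conclusion of Theorem~\ref{thm:local}, with delays at most $C_d\lambda$.
\end{enumerate}
Statements 2 and 3 also hold for unrounded data, in every dimension.
\end{corollary}

In the plane, for such long series, the best single kernel thus needs segments of length $R\log T$, up to a factor $\log S$ either way. Local selection needs $\log T$, with no dependence on $R$ or $S$.

\section{Conclusion}

Under the hypotheses of Corollary~\ref{cor:sharp}, the kernel that solves \eqref{eq:gamma} is optimal for KCP up to a constant factor in the segment length. Its guarantee can be reached from the data, up to a number of errors that does not grow with the series. For Gaussian changes, averaging over dyadic bandwidths solves \eqref{eq:gamma} up to a constant. Once covariances change shape, even the best kernel pays a polynomial price, which selection in each window avoids. It remains open whether the condition $\log T\ge C_d\log^3S$ in Corollary~\ref{cor:gauss} can be reduced to $\log T\ge C_d\log S$.

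\begin{thebibliography}{99}
\bibitem{bkad} E. Kr\"onert, D. Hattab, A. Celisse, Breakpoint based online anomaly detection, arXiv:2402.03565 (2024).
\bibitem{hc} Z. Harchaoui, O. Capp\'e, Retrospective multiple change-point estimation with kernels, IEEE Workshop on Statistical Signal Processing (2007).
\bibitem{ach} S. Arlot, A. Celisse, Z. Harchaoui, A kernel multiple change-point algorithm via model selection, Journal of Machine Learning Research 20 (2019).
\bibitem{ga} D. Garreau, S. Arlot, Consistent change-point detection with kernels, Electronic Journal of Statistics 12 (2018).
\bibitem{gretton} A. Gretton et al., Optimal kernel choice for large-scale two-sample tests, NeurIPS (2012).
\bibitem{sfgls} B. K. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, B. Sch\"olkopf, Kernel choice and classifiability for RKHS embeddings of probability distributions, NeurIPS (2009).
\bibitem{mmdagg} A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, A. Gretton, MMD aggregated two-sample test, Journal of Machine Learning Research 24 (2023).
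\bibitem{klcpd} W.-C. Chang, C.-L. Li, Y. Yang, B. P\'oczos, Kernel change-point detection with auxiliary deep generative models, ICLR (2019).
\bibitem{kap} M. Sun, H. Chen, KAP-CPD: Kernel aggregation for change-point detection in dynamic networks, arXiv:2605.14463 (2026).
\bibitem{ramdas} A. Ramdas, S. J. Reddi, B. P\'oczos, A. Singh, L. Wasserman, On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions, AAAI (2015).
\bibitem{bes} S. Ben-David, N. Eiron, H. U. Simon, Limitations of learning via embeddings in Euclidean half spaces, Journal of Machine Learning Research 3 (2002).
\bibitem{ls} N. Linial, A. Shraibman, Learning complexity vs communication complexity, Combinatorics, Probability and Computing 18 (2009).
\bibitem{nsp} P. Fryzlewicz, Narrowest significance pursuit: inference for multiple change-points in linear models, Journal of the American Statistical Association 119 (2024).
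\bibitem{wyr} D. Wang, Y. Yu, A. Rinaldo, Univariate mean change point detection: penalization, CUSUM and optimality, Electronic Journal of Statistics 14 (2020).
\bibitem{nesterov} Y. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optimization Methods and Software 9 (1998).
\bibitem{pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Annals of Probability 22 (1994).
\bibitem{davison} M. E. Davison, A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space, Numerical Functional Analysis and Optimization 3 (1981).
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Two facts are used repeatedly. First, by Theorem~3.5 of \cite{pinelis}, independent centered Hilbert-valued variables $\varepsilon_1,\dots,\varepsilon_r$ of norm at most $2$ satisfy
\begin{equation}\label{eq:pin}
\PP\big(\|\varepsilon_1+\dots+\varepsilon_r\|^2\ge rz\big)\le2e^{-z/8}.
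\end{equation}
Second, with $Y_t=\phi(X_t)$ and any vector $\mu$,
\begin{equation}\label{eq:cost}
\mathcal C(I)=\sum_{t\in I}\|Y_t-\mu\|^2-\frac1{|I|}\Big\|\sum_{t\in I}(Y_t-\mu)\Big\|^2 .
\end{equation}
Adding a cut never raises the cost. If a window has no cut in its interior, cutting at its two ends and at its middle lowers the cost by at least $Z_K/2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\mu_t=\EE Y_t$ and $\Delta_i=\Delta_K(P_i,P_{i+1})\le 2$. By \eqref{eq:pin}, with probability at least $1-\delta$ all intervals satisfy $\|\sum_{t\in I}(Y_t-\mu_t)\|^2\le\lambda|I|$. Work on this event.

\textbf{Step 1: Each breakpoint has a nearby cut.}
Let $r=\lceil256\lambda/\Delta_i^2\rceil$, so that $r<L/4$. The window $(\tau_i-r,\tau_i+r]$ has $\sqrt{Z_K}\ge\sqrt r\,\Delta_i-2\sqrt\lambda\ge14\sqrt\lambda$. If it had no interior cut, at most three new cuts would lower the cost by at least $98\lambda$ and raise the penalty by at most $96\lambda$. Hence some cut is within $r-1<256\lambda/\Delta_i^2$ of $\tau_i$.

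\textbf{Step 2: There is no other cut.}
Divide the possible positions into zones. For each $i$, the positions at distance less than $L/4$ from $\tau_i$ form one zone. The maximal intervals of remaining positions form the other zones. A zone contains $j_0\in\{0,1\}$ breakpoints and is at distance at least $L/4$ from all the others.

Suppose that a zone contains $j>j_0$ cuts. Let $a$ and $b$ be the cuts, or ends of the series, just before and after them. The $j$ cuts and $j_0$ breakpoints split $(a,b]$ into at most $j+j_0+1$ pieces. Let $\mu'$ be the step function obtained from $\mu$ by keeping its values around the zone and ignoring all breakpoints outside it. Put $e_t=Y_t-\mu'_t$.

To the left of the zone, $\mu'$ differs from $\mu$ on $(a,b]$ only if a breakpoint $\tau_h$ lies between $a$ and the zone. Step~1 then gives $\tau_h-a<256\lambda/\Delta_h^2$, so there is only one such breakpoint. The first piece $I$ contains $(a,\tau_h]$ and has length at least $L/4$. Therefore
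\[
\Big\|\sum_{t\in I}(\mu_t-\mu'_t)\Big\|^2\le(256\lambda)^2/\gamma_0\le\lambda|I| .
\]
The same holds on the right for the last piece, which differs from the first. Thus every piece satisfies $\|\sum_{t\in I}e_t\|^2\le4\lambda|I|$.

By \eqref{eq:cost}, the current cost on $(a,b]$ is at least $\sum\|e_t\|^2-4\lambda(j+j_0+1)$. Replacing the $j$ cuts by the $j_0$ breakpoints gives a cost at most $\sum\|e_t\|^2$. Optimality forces
\[
32\lambda(j-j_0)\le4\lambda(j+j_0+1)\le16\lambda(j-j_0),
\]
a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

The set $\cK_1$ is convex and compact, and $\int\Delta_K^2\,d\Lambda$ is bilinear in $K$ and in the matrix $\int(P-Q)(P-Q)^\top d\Lambda$. Attainment and the first identity follow from compactness and the minimax theorem. The last inequality holds because $ff^\top\in\cK_1$.

Given $K\in\cK_1$, raise its diagonal entries to one, which can only increase $\Delta_K$. Let $f$ be the sign of a centered Gaussian vector with covariance $K$. Then $\EE ff^\top=(2/\pi)\arcsin K$ entrywise. The power series of $\arcsin$ has nonnegative coefficients, so $\arcsin K-K\succeq0$ by the Schur product theorem. Hence $\EE\int(Pf-Qf)^2d\Lambda\ge(2/\pi)\int\Delta_K^2\,d\Lambda$. \qed

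\subsection{Proof of Theorem~\ref{thm:lower}}

The series has two parts. In the first, every kernel sees many large fluctuations. In the second, every kernel is nearly blind to most breakpoints. Set
\[
k=\lfloor(\log T)/9\rfloor,\quad m=vk,\quad g=\lceil T^{1/8}\rceil,\quad w=kg,\quad b=100n,\quad B=\lceil T^{1/4}\rceil .
\]
Since $v\le1/4$, condition \eqref{eq:cond} gives $T\ge(nL)^{4C}$. It also gives $v\ge1/\log T$ and $m\ge(C/10)\{L\gamma+\log(nL)\}$, where $\gamma=\gamma(\cB)$. All numerical comparisons below follow from these inequalities when $C$ is large enough. In particular $w\ge L$.

\textbf{Step 1: Loud stretches.}
For each $P\in\cP_0$, take a segment of law $P$ and length $\lfloor T/(4n^2)\rfloor$. Divide it into at least $T/(32n^2w)$ disjoint stretches of length $4w$.

Let $f$ take values in $\{0,1/w,\dots,1\}$, with minimum $0$ and maximum $1$. Choose $P\in\cP_0$ with $\operatorname{Var}_P(f)\ge v$. In a stretch of that segment, let $U_f$ be the sum of $f(X_t)$ over the second quarter minus the sum over the third. It is a sum of $w$ independent identically distributed centered terms, bounded by one and of variance at least $2v$. Split them into $k$ groups of size $g$. By the Berry--Esseen inequality, the sum of each group is at least $\sqrt{2vg}$ with probability at least $0.158-(2vg)^{-1/2}\ge1/8$. Therefore
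\[
\PP\big(U_f\ge\sqrt{2mw}\big)\ge8^{-k}\ge T^{-1/4}.
\]
The expected number of such stretches is at least $2\sqrt T$. By Chernoff's bound, every $f$ has at least $\sqrt T$ of them, except with probability $(w+1)^ne^{-\sqrt T/4}\le1/(2T)$.

Now take any nonconstant feature map. Translating and rescaling it does not change the segmentations of minimal cost. It can thus be assumed that $\phi(\cX)$ has diameter one, attained at points $x,y$ with $\phi(y)=0$. Then $K\in\cK_1$, and $f=\langle\phi(\cdot),\phi(x)\rangle$ has minimum $0$ and maximum $1$. Rounding $f$ down to multiples of $1/w$ changes $U_f$ by at most one. So at least $\sqrt T$ stretches have a middle half with
\begin{equation}\label{eq:loud}
Z_K\ge U_f^2/w\ge\big(\sqrt{2mw}-1\big)^2/w\ge m .
\end{equation}
These stretches are called \emph{loud}.

\textbf{Step 2: Quiet blocks.}
By Proposition~\ref{prop:dual}, there is $\Lambda$ with $\int\Delta_K^2\,d\Lambda\le\gamma+1/L$ for all $K\in\cK_1$. A \emph{block} is obtained by drawing $\{P,Q\}$ from $\Lambda$ and generating $b$ segments of length $L$, with laws alternating between $P$ and $Q$. Take $B$ independent blocks. For a block, put $\bar\mu=(P\phi+Q\phi)/2$ and
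\[
W_K=\max_I\frac1{|I|}\Big\|\sum_{t\in I}(Y_t-\bar\mu)\Big\|^2,
\]
where $I$ ranges over the intervals of the block.

Given the pair, the expectation of the inner sum has norm at most $\min(|I|,L)\Delta_K(P,Q)/2$, because the laws alternate. Bounding the centered part by \eqref{eq:pin} and a union bound gives, for fixed $K\in\cK_1$,
\[
\EE W_K\le\frac{L\gamma+1}2+16\big\{1+\log(2b^2L^2)\big\}\le\frac m{2400}.
\]
Hence $\PP(W_K\ge m/24)\le1/100$.

The set $\cK_1$ contains a net of at most $(8bL+1)^{n^2}$ kernels with entrywise precision $1/(4bL)$. Each term in the maximum is $\nu^\top K\nu/|I|$ for a signed measure $\nu$ with $\|\nu\|_1\le2|I|$. Passing to the net therefore changes $W_K$ by at most $1\le m/24$. Call a block \emph{quiet} if $W_K<m/12$. By Hoeffding's inequality, for every $K\in\cK_1$ at least $98\%$ of the blocks are quiet, except with probability
\[
(8bL+1)^{n^2}e^{-2B/10^4}\le1/(2T).
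\]
Fix a realization of the $B$ pairs for which the conditional probability obeys the same bound.

\textbf{Step 3: The series.}
Concatenate the blocks and the long segments. Between consecutive parts, insert segments of length $L$ along a path given by (Connection); adjacent segments with the same law are merged. The total length is at most $T/4+\{Bb+n(B+n^2)\}L\le T$. Extend the last segment to reach length $T$.

This series belongs to $\cS(\cB,L,T)$. It has $B(b-1)$ breakpoints inside blocks and at most $n(B+n^2)\le2nB$ others. In particular $10D\le\sqrt T$. The events of Steps~1 and~2 hold together with probability at least $1-1/T$.

\textbf{Step 4: Exchange of cuts.}
On these events, take any kernel, normalized as in Step~1. Consider a segmentation of minimal cost with fewer than $10D$ cuts. Some loud stretch then has no interior cut. Adding its three quarter points respects the minimal length, since $w\ge L\ge\ell$. By \eqref{eq:loud}, this lowers the cost by at least $m/2$.

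If a quiet block has three interior cuts, one of them separates two segments contained in the block. By \eqref{eq:cost} with $\mu=\bar\mu$, removing this cut raises the cost by at most $2W_K<m/6$. Suppose that three quiet blocks each had three interior cuts. Moving one such cut from each block to the loud stretch would strictly lower the cost, with the same number of cuts. Hence all but at most two quiet blocks have at most two interior cuts.

A cut is at distance less than $L/2$ from at most one breakpoint. If that breakpoint is inside a block, so is the cut. The number of breakpoints that are not missed is therefore at most
\[
2B+(0.02B+2)b+2nB\le0.06\,Bb<D/10 .\qquad\qed
\]

Corollary~\ref{cor:sharp} follows by taking $v=1/4$. When $L\le(\log T)/\gamma$, one has $\log(nL)\le2\log(n+1/\gamma)+\log\log T$, which is a small multiple of $\log T$.

\subsection{Proofs of Theorems~\ref{thm:global} and~\ref{thm:local}}

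\begin{lemma}\label{lem:win}
Let $\cK$ have dimension $p$, and let $z>2$.
\begin{enumerate}
\item Fix $r$ disjoint homogeneous windows in $(0,t]$. The probability that some $K\in\cK$ has $Z_K>z$ on all of them is at most $t^p(2e^{-(z-2)/8})^r$.
\item Suppose that the halves of a window have laws $P$ and $Q$, and fix $K\in\cK_1$ with $w\Delta_K^2(P,Q)\ge6z$. Then $\PP(Z_K\le z)\le2e^{-z/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{X_{a+i},X_{a+w+i}\}$ of all $r$ windows. Their orders are independent fair signs, and the net of $t^p$ kernels for the observed points is now fixed. Passing to the net changes $Z_K$ by at most $4w/t\le2$. The first claim follows from \eqref{eq:pin}, independence between windows and a union bound.

For the second claim, the centered sum has $2w$ terms. By \eqref{eq:pin}, its norm is less than $\sqrt{2wz}$ except with probability $2e^{-z/8}$. In that case $\sqrt{Z_K}\ge\sqrt{6z}-\sqrt{2z}>\sqrt z$.
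\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
There are at most $T^p$ families of $p$ windows. By the first claim, the probability that some kernel exceeds $\lambda+2$ on $p$ disjoint homogeneous windows is at most $T^{2p}(\delta/T^2)^p\le\delta$.

Fix a kernel that maximizes $D_K$. The windows centered at its $D_K$ breakpoints are disjoint. By the second claim, they all exceed the threshold except with probability $\delta$. The selected kernel then reports at least $D_K$ windows, fewer than $p$ of which are homogeneous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply the first claim with $r=1$. The probability that a homogeneous window ever exceeds its threshold is at most $\sum_{t\ge2}t\cdot\delta t^{-3}\le\delta$.

For each $i$, fix $K\in\cK$ with $w_i\Delta_K^2(P_i,P_{i+1})\ge6z_{2\tau_i}$. Note that $\tau_i+w_i\le2\tau_i$. By the second claim, all windows $(\tau_i-w_i,\tau_i+w_i]$ exceed their thresholds, except with probability $\sum_i\delta(2\tau_i)^{-4}\le\delta$.

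Argue by induction on these events. Alarm $i-1$ occurs in $(\tau_{i-1},\tau_{i-1}+w_{i-1}]$, hence no later than $\tau_i-w_i$. All windows examined from then until time $\tau_i$ are homogeneous, so they raise no alarm. The window centered at $\tau_i$ is available at time $\tau_i+w_i$ unless an alarm has already occurred. Thus alarm $i$ lies in $(\tau_i,\tau_i+w_i]$. After the alarm for the last breakpoint, if there is one, all examined windows are homogeneous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}: the bound for all kernels}

The proof uses the Hermite expansion of the Gaussian Radon transform, in the spirit of \cite{davison}. Fix $K\in\cK_1$.

\textbf{Step 1: Slabs at one scale.}
Let $u$ be uniform on the unit sphere and let $s\sim\cN(0,1)$ be independent of $u$. Put
\[
P^\rho=\cN(\rho su,\ I-\rho^2uu^\top),\qquad\rho_1=\sqrt{1-R^{-2}},\quad\rho_2=\sqrt{1-4R^{-2}} .
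\]
Along $u$, the laws $P^{\rho_1}$ and $P^{\rho_2}$ have standard deviations $1/R$ and $2/R$. The set $\{x:|\langle x,u\rangle-\rho_1s|\le1/R\}$ has probability above $0.68$ under the first and below $0.39$ under the second. Their total variation distance therefore exceeds $1/4$.

Let $f\in L^2(\cN(0,I))$ have Hermite components $f_k$. Let $H_k$ be the orthonormal Hermite polynomials, and $e_{u,k}=H_k(\langle\cdot,u\rangle)$. Mehler's formula gives $P^\rho f=\sum_k\rho^k\langle f_k,e_{u,k}\rangle H_k(s)$. Hence
\[
\EE(P^{\rho_1}f-P^{\rho_2}f)^2=\sum_{k\ge1}(\rho_1^k-\rho_2^k)^2\,\EE\langle f_k,e_{u,k}\rangle^2 .
\]
The Gram kernel of the family $(e_{u,k})_u$ is $\langle e_{u,k},e_{u',k}\rangle=\langle u,u'\rangle^k$. By Schur's test, its operator norm is at most
\[
\EE|u_1|^k=\frac{\Gamma(d/2)\,\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma((k+d)/2)}\le C_dk^{-(d-1)/2}.
\]
Thus $\EE\langle f_k,e_{u,k}\rangle^2\le C_dk^{-(d-1)/2}\|f_k\|^2$. Moreover, $\rho_1^k-\rho_2^k\le k\rho_1^{k-1}(\rho_1-\rho_2)\le4kR^{-2}\rho_1^k$. It follows that
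\begin{equation}\label{eq:slab}
\EE\|P^{\rho_1}f-P^{\rho_2}f\|^2\le C_d\sum_{k\ge1}\alpha_k\|f_k\|^2,\qquad\alpha_k=R^{-4}k^{(5-d)/2}e^{-k/R^2}.
\end{equation}
Summing over coordinates extends this inequality to Hilbert-valued $f$. Summing a geometric series, separately for $d<5$, $d=5$ and $d>5$, gives
\begin{equation}\label{eq:dyadic}
\sum_{j\ge1}\ \max_{2^{j-1}\le k<2^j}\alpha_k\le C_d/\kappa_d(R).
\end{equation}

\textbf{Step 2: The scales share one budget.}
Choose $\sigma_0$, depending only on $d$, such that $\cN(0,\sigma_0^2I)$ has mass at most $\eta/4$ outside $[-1,1]^d$. Let $\sigma^2$ range over the values $2^{-i}\sigma_0^2$, $i\ge0$, with $\sigma\ge R/S$. Since $S\ge C_dR^2$, there are at least $c\log S$ such values.

Draw $m\sim\cN(0,(\sigma_0^2-\sigma^2)I)$ independently of $(u,s)$. Let $P_\sigma,Q_\sigma$ be the images of $P^{\rho_1},P^{\rho_2}$ under $x\mapsto m+\sigma x$. Each of these random laws averages to $\cN(0,\sigma_0^2I)$. By Markov's inequality, $\{P_\sigma,Q_\sigma\}\in\cG$ with probability at least $1/2$.

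Let $a_k(\sigma)$ be the squared norm of the $k$th Hermite component of $\phi(m+\sigma\,\cdot)$, averaged over $m$. For $0\le r\le\sigma_0^2$ and independent standard Gaussian vectors $G,G'$, define
\[
F(r)=\EE\Big\|\EE\big[\phi\big(\sqrt{\sigma_0^2-r}\,G+\sqrt r\,G'\big)\,\big|\,G\big]\Big\|^2\in[0,1].
\]
Mehler's formula gives $F(\theta\sigma^2)=\sum_k(1-\theta)^ka_k(\sigma)$ for $\theta\in[0,1]$. If $\theta=2^{-j}$ and $2^{j-1}\le k<2^j$, then $(1-\theta)^k\in[1/4,e^{-1/2}]$, so
\[
(1-\theta)^k-(1-2\theta)^k\ge(1-\theta)^k-(1-\theta)^{2k}\ge c .
\]
For all other $k$ the left side is nonnegative. Therefore
\[
\sum_{2^{j-1}\le k<2^j}a_k(\sigma)\le C\big\{F(2^{-j}\sigma^2)-F(2^{1-j}\sigma^2)\big\}.
\]
For each $j$, the right side telescopes over $\sigma$, and its sum is at most $C$. Together with \eqref{eq:slab} and \eqref{eq:dyadic}, this yields
\[
\frac{c\log S}2\ \inf_{\cG}\Delta_K^2\ \le\ \sum_\sigma\EE\,\Delta_K^2(P_\sigma,Q_\sigma)\ \le\ \frac{C_d}{\kappa_d(R)} .
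\]
This is the bound on $\gamma(\cG)$. A kernel on the grid, composed with rounding, is a kernel on $\RR^d$. Hence $\gamma(\bar\cG)\le\gamma(\cG)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}: the average of Gaussian kernels}\label{app:sum}

Write $\hat P$ for the characteristic function of $P$.

\begin{lemma}\label{lem:fourier}
Let $P,Q$ be Gaussian laws at total variation distance at least $1/4$. Suppose that the covariance of $P$ lies between $s^2I$ and $I$. Then $\int_{|\xi|\le1}|\hat P-\hat Q|^2d\xi\ge c_ds^4$.
\end{lemma}

\begin{proof}
Let $a$ and $M$ be the differences, $Q$ minus $P$, of the means and of the covariances. Then $|a|+\|M\|\ge c_ds^2$. Otherwise, after whitening $P$, the parameters of $Q$ would be so close to $(0,I)$ that the distance would be below $1/4$.

On the unit ball $|\hat P|^2\ge1/e$. The integral is thus at least $\Psi(a,M)/e$, where
\[
\Psi(a,M)=\int_{|\xi|\le1}\big|1-e^{i\langle\xi,a\rangle-\xi^\top M\xi/2}\big|^2d\xi .
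\]
The function $\Psi$ is continuous and vanishes only at the origin. There it is equivalent to a positive definite quadratic form. It also stays away from zero at infinity. If $\|M\|\to\infty$, then along a subsequence the modulus of the exponential tends to $0$ or $\infty$ almost everywhere, and Fatou's lemma applies. If $M$ converges and $|a|\to\infty$, the Riemann--Lebesgue lemma applies. Hence $\Psi\ge c_d\min\{1,(|a|+\|M\|)^2\}$.
\end{proof}

Take $\eta$ small enough that admissible laws have $\sigma_+\le1/2$. Let $\{P,Q\}\in\cG$, where $P$ has covariance $\Sigma$ and extreme standard deviations $\sigma_\pm$. For $h\in[\sigma_-,2\sigma_+]$, let $K_h(x,y)=e^{-|x-y|^2/(2h^2)}$ and $A=\Sigma+h^2I$.

The squared jump for $K_h$ is the integral of $|\hat P-\hat Q|^2$ against $\cN(0,h^{-2}I)$. Restrict it to $\omega=A^{-1/2}\xi$ with $|\xi|\le1$. On this set $|\omega|\le1/h$, so
\begin{equation}\label{eq:band}
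\Delta_{K_h}^2(P,Q)\ \ge\ \frac{c_dh^d}{\sqrt{\det A}}\int_{|\xi|\le1}|\hat P-\hat Q|^2(A^{-1/2}\xi)\,d\xi\ \ge\ c_d\Big(\frac h{\sigma_+}\Big)^{d-1}\Big(\frac{\sigma_-}h\Big)^4 .
\end{equation}
The last step uses $\sqrt{\det A}\le C_dh\sigma_+^{d-1}$. It also applies Lemma~\ref{lem:fourier} to the images of $P,Q$ under $A^{-1/2}$, with $s^2=\sigma_-^2/(2h^2)$.

All dyadic $h\in[\sigma_-,2\sigma_+]$ occur in $K_{\rm sum}$. Use the smallest of them if $d\le4$, the largest if $d\ge6$, and all of them if $d=5$. The right sides of \eqref{eq:band} sum to at least $c_d/\kappa_d(\sigma_+/\sigma_-)\ge c_d/\kappa_d(R)$, since $\kappa_d$ is nondecreasing on $[1,\infty)$. Dividing by $J+1$ proves the lower bound for $\cG$.

For rounded laws, take the dyadic $h\in[\sigma_-,2\sigma_-)$. The integral in \eqref{eq:band} is then at least a constant that depends on $d$ but not on $\eta$. For $|\omega|\le S$, rounding changes the characteristic function of an admissible law by at most $(\sqrt d+2)\eta$. If $\eta$ is small enough, the integral therefore remains at least $c_d$ after rounding. This gives $\Delta_{K_h}^2\ge c_dR^{1-d}$, and hence the lower bound for $\bar\cG$ when $d\le4$. \qed

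\subsection{Proof of Corollary~\ref{cor:gauss}}

\textbf{First statement.}
The grid has $n=(2N+1)^d$ points, so $\log n\le C_d\log S$.

To check (Connection), take three admissible laws with covariance $S^{-2}I$ and pairwise total variation distances above $1/2$. Any law is at distance below $1/4$ from at most one of them. So any two admissible laws have a common neighbor in $\cG$.

To check (Noise), choose $a$ such that a standard Gaussian vector lies in $[-a,a]^d$ with probability at least $1-\eta$. For a grid point $x$, let $P_{x,j}$ be the rounded version of
\[
\cN\big((1-2^{-j})x,\ (2^{-j}/a)^2I\big),\qquad0\le j\le J'=\lfloor\log_2(S/a)\rfloor .
\]
These Gaussian laws are admissible, there are at most $n^2$ of them, and $P_{x,0}$ does not depend on $x$. Let $P_{x,J'+1}$ be the point mass at $x$.

Consecutive laws $P,P'$ in this chain have a common part $P\wedge P'$ of mass at least $c_d$. For $j<J'$, this holds because the standard deviations differ by a factor two and the means by at most $C_d$ standard deviations. For the last link, the cell of $x$ contains a cube of side at least $c_d$ standard deviations, within $C_d$ standard deviations of the mean. Integrating the triangle inequality against $P\wedge P'$ gives
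\[
c_d\,|Pf-P'f|\le\operatorname{Var}_P(f)^{1/2}+\operatorname{Var}_{P'}(f)^{1/2}.
\]
Sum this along the two chains that end at a maximum and at a minimum of $f$. The point masses have zero variance, so (Noise) holds with $v=c_d/\log^2S$.

By Theorem~\ref{thm:gauss}, the bound on $L$ makes $L\gamma(\bar\cG)$ a small multiple of $v\log T$. The same is true of $\log(nL)\le C_d\log S+\log\log T$ when $\log T\ge C_d\log^3S$. Theorem~\ref{thm:lower} applies.

\textbf{Second and third statements.}
The second combines Theorems~\ref{thm:upper} and~\ref{thm:gauss}. For the third, take $h\in[\sigma_-,2\sigma_-)$ and $A$ as in Appendix~\ref{app:sum}. The kernel $\exp\{-(x-y)^\top A^{-1}(x-y)/2\}$ has a squared jump of at least $c_d$ times the integral in \eqref{eq:band}. This is at least $c_d$, with or without rounding. Theorem~\ref{thm:local} applies with $p=3d(d+1)/2$ and $w_i\le C_d\lambda$. \qed

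\end{document}
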